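# Where the Gamma Kernel Estimator Converges Almost Surely: Exact Bandwidth Conditions under Polynomial Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the gamma kernel estimator of a continuous density, computed from a positive stationary series with mixing coefficients $\alpha(k)=O(k^{-\beta})$, $\beta>0$. Let $h_n$ be the square root of the bandwidth, with $h_n\downarrow0$ and $nh_n\uparrow\infty$. For each $s\in[0,1]$ we prove that the interior points at which almost sure convergence fails have $s$-dimensional Hausdorff measure zero, for every such series, if and only if $\sum_n h_n^s(nh_n)^{-1-\beta}<\infty$. A corresponding criterion holds at the origin. In particular, the almost sure convergence theorem of Bouezmarni and Rombouts (2006) holds almost everywhere, but can fail on a set of dimension one however large $\beta$ is. If the bivariate densities are locally bounded uniformly in the lag, then $h_n\to0$ and $nh_n/\log\log n\to\infty$ suffice at every interior point, for every $\beta>0$.

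Key words: Gamma kernel, Strong consistency, Mixing process, Hausdorff measure, Fuk–Nagaev inequality.

## 1 Introduction

Durations, volatilities and prices are positive and serially dependent, and their densities are often estimated with the gamma kernel of Chen (2000). A basic question is how small the bandwidth may be if the estimate is to converge along the observed path. For independent data and fixed kernels, Deheuvels (1974) shows that the relevant threshold is of order $\log\log n$ observations per smoothing window. A dependent series may linger in one window, so more observations may be needed.

Bouezmarni and Rombouts (2006) study the gamma kernel estimator when $\alpha(k)\le\gamma k^{-\beta}$. Their Theorem 3 asserts pointwise almost sure convergence for continuous densities if $\beta>2$ and the bandwidth satisfies
$$b_n\to0,\qquad nb_n^{1/2}/(\log n)^2\to\infty. \tag{1}$$
We refer throughout to this working paper. The abstract of the journal version, Bouezmarni and Rombouts (2010), no longer mentions almost sure convergence. For fixed kernels and mixing data, sufficient conditions for strong convergence are given by Liebscher (1996), Bosq (1998) and Hansen (2008). For asymmetric kernels, see Rosa and Nogueira (2016) on ergodic processes and Belzile, Genest, Ouimet and Richards (2025) on mixing series of matrices. These results do not determine the smallest admissible bandwidth, or where convergence fails below it.

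The closest tools are of two kinds. The Fuk–Nagaev inequality of Rio (2017, Chapter 6) controls a single window under $\alpha$-mixing. When $\beta>1$, it can be used to obtain the sufficiency part of our criterion for convergence at every point. Bounds that are summed over all windows are given for second moments under $\alpha$-mixing by Rio (2017, Chapter 1). For higher moments they are given under absolute regularity by Viennet (1997), and under a related coefficient by Dedecker and Merlevède (2017).

The aim of this paper is to find the exact size of the set on which convergence can fail. For monotone bandwidths, a single series decides convergence everywhere, convergence almost everywhere, and every Hausdorff dimension in between. The statement has the same form as the theorem of Jarník (1931) in Diophantine approximation. Sufficiency rests on a deviation inequality that is summed over windows and needs only $\alpha$-mixing. Necessity follows from explicit processes with a prescribed marginal density. We also show that locally bounded bivariate densities restore the threshold of the independent case.

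Section 2 recalls the estimator and Section 3 states the convergence results. Section 4 gives the finite sample inequality behind them. Section 5 applies the results to specific bandwidths, and Section 6 concludes. Proofs are in the Appendix.

## 2 Gamma kernel estimator

Let $(X_i)_{i\in\mathbb Z}$ be strictly stationary, with a density $f$ that is continuous on $[0,\infty)$. The estimator is
$$\hat f_{n,b}(x)=\frac1n\sum_{i=1}^nK_{x,b}(X_i),\qquad K_{x,b}(t)=\frac{t^{\rho_b(x)-1}e^{-t/b}}{b^{\rho_b(x)}\Gamma(\rho_b(x))},$$
where $\rho_b(x)=x/b$ for $x\ge2b$ and $\rho_b(x)=1+(x/b)^2/4$ otherwise. We write $\hat f_n=\hat f_{n,b_n}$.

The width of the smoothing window depends on the position. Put
$$h=b^{1/2}\ \text{ if }x>0,\qquad h=b\ \text{ if }x=0,$$
and let $h_n$ correspond to $b_n$. The kernel is log-concave in $t$. For fixed $x$ there are constants $c_0,C_0>0$ such that, for small $b$ and all $t\ge0$,
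$$c_0h^{-1}\mathbf 1\{|t-x|\le8h\}\le K_{x,b}(t)\le C_0h^{-1}e^{-|t-x|/h}. \tag{2}$$
At the origin this is clear, since $K_{0,b}(t)=b^{-1}e^{-t/b}$. For $x>0$, Stirling's formula gives $hK_{x,b}(x+hu)\to(2\pi x)^{-1/2}e^{-u^2/(2x)}$ locally uniformly in $u$. Hence, for small $b$, $K_{x,b}(x+hu)\le K_{x,b}(x)e^{-|u|}$ at $u=\pm4x$. Log-concavity extends this to $|u|\ge4x$, and (2) follows.

By (2) and continuity, $\int K_{x,b}f\to f(x)$ as $b\to0$.

## 3 Convergence properties

Let $f_i$ denote the density of $(X_0,X_i)$ when it exists, and let
$$\alpha(k)=\sup\{|P(A\cap A')-P(A)P(A')|:\ A\in\sigma(X_i,i\le0),\ A'\in\sigma(X_i,i\ge k)\}.$$
The following conditions are assumed only where stated.

**Condition 1.** (joint densities) The $f_i$ exist and are bounded on each compact subset of $[0,\infty)^2$, uniformly in $i\ge1$.

**Condition 2.** (mixing) For some $\gamma,\beta>0$, $\alpha(k)\le\gamma k^{-\beta}$ for all $k\ge1$.

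**Condition 3.** (regular bandwidth) For large $n$, $h_n$ is nonincreasing and $nh_n$ is nondecreasing. Moreover $h_n\to0$ and $nh_n\to\infty$.

The *divergence set* of a process is the nonrandom set
$$D=\{x>0:\ P(\hat f_n(x)\to f(x))<1\}.$$
We denote $s$-dimensional Hausdorff measure by $\mathcal H^s$. Thus $\mathcal H^0$ counts points and $\mathcal H^1$ is Lebesgue measure.

**Theorem 1.** (size of the divergence set) *Let $\beta>0$ and $s\in[0,1]$. Suppose that $h_n=b_n^{1/2}$ satisfies Condition 3, and consider the series*
$$\sum_n\frac{h_n^s}{(nh_n)^{1+\beta}}. \tag{3}$$

*(i) If (3) converges, then $\mathcal H^s(D)=0$ for every process with a continuous density that satisfies Condition 2. More precisely, for $\mathcal H^s$-almost every $x>0$, with probability one, $\hat f_{n,b_n'}(x)\to f(x)$ for all sequences $b_n'\to0$ such that $b'_n\ge b_n$ for large $n$.*

*(ii) Suppose that (3) diverges. Let $\gamma>0$, and let $f$ be any density that is continuous and positive on $[0,\infty)$. There is a stationary process with density $f$ that satisfies Condition 2, and a set $E\subset(0,\infty)$ with $\mathcal H^s(E)>0$, such that for every $x\in E$*
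$$\limsup_{n\to\infty}\hat f_n(x)=\infty\quad\text{almost surely.} \tag{4}$$
*All finite dimensional distributions of the process have densities. For $s=0$, $E$ can be any prescribed point. For $s=1$, $E$ can be $(0,\infty)$.*

To interpret (3), note that a stay of length comparable to $nh_n$ in one window changes the estimate there by a constant. Condition 2 allows such stays to begin at rate $(nh_n)^{-1-\beta}$. A set of dimension $s$ meets about $h_n^{-s}$ windows, which have to share these stays.

At the origin the window is narrower, and the criterion changes accordingly.

**Theorem 2.** (convergence at the origin) *Let $\beta>0$ and suppose that $h_n=b_n$ satisfies Condition 3. Then $\hat f_n(0)\to f(0)$ almost surely for every process with a continuous density that satisfies Condition 2 if and only if*
$$\sum_n(nb_n)^{-1-\beta}<\infty.$$
*If the series diverges, (4) holds at $x=0$ for a process as in Theorem 1(ii).*

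For the mean integrated squared error, though not for almost sure convergence, Bouezmarni and Rombouts (2006) assume that the functions $f_i(x,y)-f(x)f(y)$ have a common Lipschitz constant. These functions have $L^1$ norm at most 2, so they are then uniformly bounded and Condition 1 holds. Under Condition 1 the exponent $\beta$ no longer matters.

**Theorem 3.** (bounded joint densities) *Let $f$ be continuous and $x\ge0$.*

*(i) Suppose that Conditions 1 and 2 hold, with any $\beta>0$. If $b_n\to0$ and $nh_n/\log\log n\to\infty$, then $\hat f_n(x)\to f(x)$ almost surely.*

*(ii) Suppose that the data are independent, $f(x)>0$, and $h_n=c\,n^{-1}\log\log n$ for some $c>0$. Then $\limsup_n\hat f_n(x)>f(x)$ almost surely.*

Part (ii) is the gamma kernel version of the classical threshold. We include it to show that part (i) cannot be improved.

## 4 Finite sample properties

For a Borel set $B$, write $F(B)=P(X_1\in B)$ and $N_i(B)=\#\{1\le u\le i:X_u\in B\}$. Put
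$$w_n(B,y)=P\Big(\max_{i\le n}|N_i(B)-iF(B)|>y\Big).$$

**Proposition 1.** (expected number of deviating windows) *Assume Condition 2. Let $M\ge1$ and $\varepsilon,h\in(0,1]$. Let $\mathcal B$ be a family of at most $M/h$ disjoint Borel sets, each with $F(B)\le Mh$. Then for all $n\ge1$,*
$$\sum_{B\in\mathcal B}w_n(B,\varepsilon nh)\le C\left\{\frac{n}{(nh)^{1+\beta}}+n^{-\beta/4}\right\},$$
*where $C$ depends only on $\beta,\gamma,M$ and $\varepsilon$.*

The term $n(nh)^{-1-\beta}$ already appears in the Fuk–Nagaev inequality for a single set. Applying that inequality to each set separately would multiply it by $1/h$. Proposition 1 removes this factor, and that is what determines the dimension in Theorem 1.

## 5 Applications

### 5.1 Power bandwidths

Let $b_n=cn^{-2a}$ with $c>0$ and $0<a<1$. The series (3) converges exactly when
$$s>s^*=1-\beta(1-a)/a.$$

**Corollary 1.** (dimension) *For this bandwidth, consider all processes with a continuous density that satisfy Condition 2. If $a<\beta/(1+\beta)$, then $D$ is always empty. Otherwise the largest possible Hausdorff dimension of $D$ is $s^*$, and $\mathcal H^{s^*}(D)>0$ is possible.*

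The usual bandwidth $b_n=cn^{-2/5}$ has $s^*=1-4\beta$. For this bandwidth, almost sure convergence is guaranteed at every interior point exactly when $\beta>1/4$. By Theorem 2, it is guaranteed at the origin exactly when $\beta>2/3$.

### 5.2 Bandwidths satisfying (1)

**Corollary 2.** (scope of condition (1)) *Consider processes with a continuous density that satisfy Condition 2.*

*(i) If $\beta>1/2$ and (1) holds, then $D$ has Lebesgue measure zero.*

*(ii) For every $\beta>0$ there are a bandwidth satisfying (1) and a process for which (4) holds at each point of a set of Hausdorff dimension one.*

*(iii) If $\beta\le1/2$, there are a bandwidth satisfying (1) and a process for which (4) holds at every $x>0$.*

Theorem 3 of Bouezmarni and Rombouts (2006) is therefore false as stated. For a concrete case, take $\beta=3$, $b_n=n^{-3/2}$, $f(x)=e^{-x}$ and $E=\{1\}$ in Theorem 1(ii) with $s=0$. In their proof, the term containing the mixing coefficient is absorbed into an exponential bound. That step works for geometric mixing, which their text also mentions, but not under the polynomial condition that their theorem assumes. Theorem 3(i) above shows that adding their Lipschitz condition repairs the statement for $x>0$.

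## 6 Conclusion

Under polynomial $\alpha$-mixing and for regular bandwidths, the series (3) determines how large the set of interior points can be at which the gamma kernel estimator is not strongly consistent. The origin has its own, stricter criterion. For bandwidths of the usual order, far less than $\beta>2$ is needed. For the smallest bandwidths allowed by (1), no polynomial rate alone guarantees convergence at every interior point, whereas every polynomial rate does so under Condition 1.

It would be interesting to characterize the possible divergence sets themselves, and to treat mixing rates that are not polynomial.

## Appendix

The letters $c,C$ denote positive constants that may change from line to line. We use three known results.

**(A)** (Dehling and Philipp, 1982.) Let $U$ and $V$ be random vectors that are measurable with respect to $\sigma(X_i,i\le u)$ and $\sigma(X_i,i\ge u+k)$ respectively. If their Euclidean norms are bounded by $a$ and $a'$, then
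$$\sum_m|\operatorname{cov}(U_m,V_m)|\le C\alpha(k)aa',$$
with an absolute constant $C$. The result is a consequence of Grothendieck's inequality. The absolute values are obtained by changing the signs of coordinates.

**(B)** (Bennett, 1962.) Let $S$ be a sum of independent centred variables bounded in absolute value by $z$, with $\operatorname{var}S\le v$. Then $P(|S|>\lambda)$ is at most $2\{ev/(\lambda z)\}^{\lambda/z}$, and also at most $2\exp\{-\lambda^2/(2v+\lambda z)\}$.

**(C)** (Frostman's lemma; Mattila, 1995, Theorem 8.8.) A Borel subset of $\mathbb R$ with positive $\mathcal H^s$ measure carries a nonzero measure $\nu$ with $\nu(I)\le C|I|^s$ for all intervals $I$. For $s=0$, take a point mass.

### Proof of Proposition 1

The first lemma counts the sets that are visited much more often than expected. We split tuples of visits at their largest gap, as in Doukhan and Louhichi (1999), and treat all sets at once, as Rio (2017) does for variances. The additional step is to count only tuples that span at most $t$ visits. This makes the contribution of long gaps summable for tuples of any order.

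**Lemma 1.** *Assume Condition 2. Let $r\ge2$, $\ell\ge1$ and $t\ge2r$ be integers. Let $\mathcal B$ be a finite family of disjoint Borel sets with $\ell F(B)\le t$. Then, with $C=C(r,\beta,\gamma)$,*
$$\sum_BP(N_\ell(B)\ge t)\le C\ell t^{-1-\beta}+C\sum_B\{\ell F(B)/t\}^r.$$

*Proof.* Put $q=\lfloor t/(2r)\rfloor\ge t/(4r)$. A *visit* to $B$ is a time $i\in\{1,\dots,\ell\}$ with $X_i\in B$. A *$k$-chain* is a tuple of visits $i_1<\dots<i_k$ whose consecutive differences exceed $q$ and such that $[i_1,i_k]$ contains at most $t$ visits. Let $t^k\mu_k(B)$ be the expected number of $k$-chains. A visit starts at most $t^{k-1}$ of them, so
$$\mu_k(B)\le\mu_1(B)=\ell F(B)/t\le1. \tag{5}$$
If $N_\ell(B)\ge t$, divide the first $2rq$ visits into consecutive groups of size $q$. Choosing one visit from each odd-numbered group gives $q^r$ different $r$-chains. Hence
$$P(N_\ell(B)\ge t)\le(4r)^r\mu_r(B). \tag{6}$$

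We next partition the pairs of times $(i,i')$ with $i'-i\ge2$. For $d=1,2,4,\dots$, consider the blocks $\{ad+1,\dots,(a+1)d\}$, $a\ge0$. Take the largest $d$ for which the blocks $I\ni i$ and $J\ni i'$ are neither equal nor adjacent. The resulting squares $I\times J$ are disjoint, and $d<i'-i<4d$ on each of them. Every $I$ has at most two partners $J$. So at most $2\ell/d$ squares of side $d$ meet $\{1,\dots,\ell\}^2$.

Let $2\le k\le r$ and $1\le m<k$. For a square $I\times J$ of side $d$, define two counts.

- $U_B$ is the number of $m$-chains that end in $I$ and start at a time $i>\max I-4rd$ for which $[i,\max I]$ contains at most $t$ visits.
- $V_B$ is the number of $(k-m)$-chains that start in $J$ and end at a time $i'<\min J+4rd$ for which $[\min J,i']$ contains at most $t$ visits.

Suppose a $k$-chain has a largest gap at $(i_m,i_{m+1})\in I\times J$. Then $d>q/4$, and all its gaps are smaller than $4d$. Its two parts are therefore counted by $U_B$ and $V_B$. The number of $k$-chains is thus at most $\sum_m\sum_{I\times J}U_BV_B$, where only squares with $d>q/4$ are used. Since the squares are disjoint,
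$$\sum_{I\times J}EU_B\,EV_B\le t^k\mu_m(B)\mu_{k-m}(B).$$

Let $n_B$ be the number of visits to $B$ in $(\max I-4rd,\max I]$. The chains counted by $U_B$ use only the last $\min(t,n_B)$ of these visits. Hence $U_B^2\le t^{2m-1}n_B$. The sets $B$ are disjoint, so $\sum_BU_B^2\le4rd\,t^{2m-1}$. In the same way $\sum_BV_B^2\le4rd\,t^{2(k-m)-1}$.

The vector $U$ depends on times up to $\max I$, and $V$ on times from $\min J$ onwards. By (A),
$$\sum_B|\operatorname{cov}(U_B,V_B)|\le C\alpha(d)\,d\,t^{k-1}.$$
Summing over the squares gives at most
$$C\ell t^{k-1}\sum_{d>q/4,\ d\text{ dyadic}}d^{-\beta}\le C\ell t^{k-1-\beta}.$$

We have found numbers $e(B)\ge0$ with $\sum_Be(B)\le C\ell t^{-1-\beta}$ such that
$$\mu_k(B)\le\sum_{m=1}^{k-1}\mu_m(B)\mu_{k-m}(B)+e(B),\qquad2\le k\le r.$$
By (5) and induction on $k$, $\mu_k(B)\le C\{\mu_1(B)^k+e(B)\}$. Now use (6). ■

The second lemma is a standard blocking step for one set.

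**Lemma 2.** *Let $M\ge1$, $\varepsilon\in(0,1]$ and $F(B)\le Mh$. Put $L=nh$ and $\lambda=\varepsilon L/16$. Let $R$ be an integer with $8M/\varepsilon\le R\le n/2$, and put $\ell=\lceil n/(2R)\rceil\le n/R$ and $W=N_\ell(B)$. For $z>0$, let $Z_1^*,Z_2^*,\dots$ be independent copies of $Z=\min(W,z)$. Then, with $C=C(M,\varepsilon)$,*
$$w_n(B,\varepsilon L)\le C\left\{\frac{R\,E(W-z)_+}{\lambda}+\frac{Rz\,\alpha(\ell)}{\lambda}+\max_{k\le R}P\Big(\Big|\sum_{a\le k}(Z_a^*-EZ)\Big|>\lambda\Big)\right\}. \tag{7}$$

*Proof.* Among the times $2k\ell$, $0\le k\le R$, choose at most $8M/\varepsilon+2$, including both endpoints, with spacings at most $\varepsilon n/(2M)$. The count $N_i(B)$ is monotone in $i$, and its mean changes by at most $\varepsilon L/2$ between chosen times. It therefore suffices to bound the probability of a deviation larger than $\varepsilon L/2=8\lambda$ at one time $2k\ell$.

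Separate the odd and even blocks of length $\ell$. By stationarity, we need only bound $P(|\sum_{a\le k}(W_a-EW)|>4\lambda)$, where the $W_a$ are the counts in the odd blocks. Put $Z_a=\min(W_a,z)$. By Markov's inequality, the centred sum of the $W_a-Z_a$ exceeds $2\lambda$ in absolute value with probability at most $R\,E(W-z)_+/\lambda$.

Let $\psi(y)=\min\{1,(|y-kEZ|/\lambda-1)_+\}$, and take the $Z_a^*$ independent of the process. Replace $Z_k,\dots,Z_1$ by their starred versions, one at a time. With $S=\sum_{a'<a}Z_{a'}+\sum_{a'>a}Z^*_{a'}$,
$$E\psi(S+Z_a)-E\psi(S+Z_a^*)=\int_0^z\operatorname{cov}\big(\psi'(S+y),\mathbf 1\{Z_a>y\}\big)\,dy.$$
Condition on the starred variables and use (A) in dimension one. The absolute value of the last expression is then at most $Cz\alpha(\ell)/\lambda$. Hence
$$P\Big(\Big|\sum_{a\le k}(Z_a-EZ)\Big|>2\lambda\Big)\le P\Big(\Big|\sum_{a\le k}(Z_a^*-EZ)\Big|>\lambda\Big)+\frac{CRz\,\alpha(\ell)}\lambda.\qquad■$$

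We now prove the proposition. Its left side is at most $M/h=Mn/L$, so we may assume that $L=nh$ exceeds a large constant. Put
$$\theta=\frac{\min(\beta/4,\beta^2/2)}{1+\beta},\qquad R=\lfloor L^\theta\rfloor,\qquad t_0=L^{1-\theta/2}.$$
Fix an integer $r$ with $(r-1)\theta/2\ge\beta$. Apply Lemma 2 with $z=\lambda/r$, which is at least $t_0$ for large $L$. We write $W_B$ and $Z_B$ for the variables in that lemma.

For $t\ge t_0$ we have $\ell F(B)\le2ML^{1-\theta}\le2Mt^{1-\theta/2}\le t$. Since $\sum_BF(B)\le1$, Lemma 1 applied at $\lceil t\rceil$ gives
$$\sum_BP(W_B>t)\le C\ell t^{-1-\beta},\qquad t\ge t_0. \tag{8}$$
We sum the three terms of (7) over $B$.

*First term.* Integrating (8) over $t>z$ bounds the sum by $CR\ell z^{-\beta}/\lambda\le CnL^{-1-\beta}$.

*Second term.* The sum is at most $Ch^{-1}R^{1+\beta}n^{-\beta}\le Ch^{-1}n^{-\beta+(1+\beta)\theta}$. If $h\ge n^{-\beta/2}$, this is at most $Cn^{-\beta/4}$. Otherwise $n^{\beta^2/2}\le h^{-\beta}$, and it is at most $Ch^{-1}L^{-\beta}=CnL^{-1-\beta}$.

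*Third term.* By (B), the term for $B$ is at most $C(R\,EZ_B^2/L^2)^r$. Hölder's inequality gives $(EZ_B^2)^r\le(EZ_B)^{r-1}EZ_B^{r+1}$, and $R\,EZ_B\le ML$. The term is thus at most $CL^{-r-1}R\,EZ_B^{r+1}$. Use Markov's inequality below $t_0$ and (8) above $t_0$:
$$\sum_BEZ_B^{r+1}=\int_0^z(r+1)t^r\sum_BP(W_B>t)\,dt\le C\ell(t_0^r+z^{r-\beta})\le C\ell L^{r-\beta}.$$
The third terms therefore sum to at most $CnL^{-1-\beta}$. ■

### Proof of Theorem 1(i)

We first pass from intervals to kernels. This step holds for $x\ge0$ and does not need Condition 3.

Put $\eta_j=\min\{h_n:2^{j-1}<n\le2^j\}$. For $\varepsilon\in\{1/2,1/3,\dots\}$, let $\mathcal C_j$ be the family of dyadic intervals $B=[a2^{-k},(a+1)2^{-k})\subset[0,\infty)$ with $\varepsilon\eta_j\le|B|\le1$. Define
$$\Psi_\varepsilon(x)=\sum_{j\ge1}\sum_{B\in\mathcal C_j}w_{2^j}(B,\varepsilon2^j|B|)\,\mathbf 1\{\operatorname{dist}(x,B)\le|B|/\varepsilon\}.$$

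**Lemma 3.** *If $\Psi_\varepsilon(x)<\infty$ for all $\varepsilon$, then with probability one $\hat f_{n,b'_n}(x)\to f(x)$ for all sequences $b_n'\to0$ such that $b_n'\ge b_n$ for large $n$.*

*Proof.* Fix $\varepsilon$. By the Borel–Cantelli lemma, almost surely for large $n\in(2^{j-1},2^j]$,
$$|N_n(B)/n-F(B)|\le2\varepsilon|B|$$
for all $B\in\mathcal C_j$ within distance $|B|/\varepsilon$ of $x$.

Let $h_n\le v\le1$, and let $I\subset[x-v,x+v]\cap[0,\infty)$ be an interval. Approximate $I$ from inside and outside by unions of dyadic intervals of one length in $[\varepsilon v,2\varepsilon v)$. The two unions differ by at most two intervals, and all intervals used are covered by the bound above. With $M=\max_{[0,x+2]}f$, we get
$$|N_n(I)/n-F(I)|\le(8+4M)\varepsilon v. \tag{9}$$

Now let $b\ge b_n$ be small, with window width $h\ge h_n$. By log-concavity, $I_y=\{K_{x,b}>y\}$ is an interval. By (2), it is empty for $y\ge C_0/h$, and otherwise lies within distance
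$$v(y)=h\{1+\log(C_0/(hy))\}$$
of $x$. We have $\int_0^{C_0/h}v(y)\,dy=2C_0$, and $v(y)>1$ only if $y<C_0h^{-1}e^{1-1/h}$. Since $K_{x,b}=\int_0^\infty\mathbf 1_{I_y}\,dy$, (9) gives
$$\Big|\hat f_{n,b}(x)-\int K_{x,b}f\Big|\le2C_0(8+4M)\varepsilon+C_0h^{-1}e^{1-1/h}.$$
Take $b=b_n'$, let $n\to\infty$, and then let $\varepsilon\to0$. ■

Under Condition 3, $\eta_j=h_{2^j}$ for large $j$. Put $L_j=2^j\eta_j$. Both $h_n$ and $nh_n$ vary by at most a factor 2 when $n$ ranges over $[2^j,2^{j+1}]$. So (3) converges if and only if
$$\sum_ja_j<\infty,\qquad a_j=2^j\eta_j^sL_j^{-1-\beta}=\eta_j^{s-1}L_j^{-\beta}. \tag{10}$$

Assume (10). Suppose that for some $\varepsilon$ and $x_1$, the Borel set $\{x\le x_1:\Psi_\varepsilon(x)=\infty\}$ has positive $\mathcal H^s$ measure. Let $\nu$ be the measure given by (C). The intervals that contribute to $\Psi_\varepsilon$ on this set lie in a fixed compact set, on which $f$ is bounded. Apply Proposition 1 to the intervals of each length $2^{-k}\in[\varepsilon\eta_j,1]$. There are $O(j)$ such lengths, and $s-1-\beta<0$. Hence
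$$\int\Psi_\varepsilon\,d\nu\le C\sum_j\sum_k2^{-ks}\big\{2^j(2^{j-k})^{-1-\beta}+2^{-j\beta/4}\big\}\le C\sum_j\big(a_j+j2^{-j\beta/4}\big)<\infty.$$
This contradicts the choice of $\nu$. Thus all $\Psi_\varepsilon$ are finite outside an $\mathcal H^s$-null set, and Lemma 3 applies. ■

### Proof of Theorem 1(ii)

Long stays in a small set are a familiar source of counterexamples under mixing, see Doukhan, Massart and Rio (1994). Here their lengths and positions are matched to the bandwidth. We keep the notation of (10), so that $\sum_ja_j=\infty$. We consider only $j$ so large that $\eta_j<1$, $L_j\ge2$ and the monotonicity in Condition 3 applies.

*Step 1: the process.* Suppose we are given countably many *types* $m$. Each has an integer duration $T_m\ge2$, a weight $p_m>0$, a density $\varphi_m$ and a mesh $\delta_m>0$. Assume that
$$\sum_mp_m\varphi_m\le f/2,\qquad\sum_{m:\,T_m>k}p_m\le\frac\gamma2k^{-\beta}\quad(k\ge1). \tag{11}$$
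In particular $\sum_mp_m\le1/2$.

Independently at each time $u\in\mathbb Z$, start at most one *run*, choosing type $m$ with probability $p_m/T_m$. The run covers the times $u,\dots,u+T_m-1$. It is assigned a cell of the grid of mesh $\delta_m$, chosen with probability equal to the mass of the cell under $\varphi_m$.

The expected number of runs of type $m$ that cover a given time is $p_m$. Let $\pi_m\le p_m$ be the probability that time 0 is covered and that the oldest covering run has type $m$. By (11),
$$\varphi_*=\frac{f-\sum_m\pi_m\varphi_m}{1-\sum_m\pi_m}$$
is a density. Given the runs, draw the $X_i$ independently. If $i$ is not covered, use $\varphi_*$. Otherwise take the oldest covering run, and use its density $\varphi_m$ conditioned on its cell.

The process is stationary, its marginal density is $f$, and its finite dimensional distributions have densities. Each $X_i$ is a function of independent innovations at times up to $i$. Deleting the runs that start at times $u\le0$ makes $(X_i)_{i\ge k}$ independent of $(X_i)_{i\le0}$. The deletion changes $(X_i)_{i\ge k}$ only if a deleted run covers $k$. This has probability at most $\sum_{T_m>k}p_m$. Hence $\alpha(k)\le\gamma k^{-\beta}$.

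*Step 2: a criterion for divergence.* Suppose that to each $j$ in a set $\mathcal J$ we assign a type $m(j)$, each type being used finitely often. Suppose also that
$$A_jL_j\le T_{m(j)}\le2A_jL_j,\qquad A_j\to\infty,\qquad A_j\le1/\eta_j.$$
Choose the meshes so that $\delta_{m(j)}\le\eta_j$. We claim that (4) holds at $x$ if
$$\sum_{j\in\mathcal J}2^jq_j(x)=\infty,\qquad q_j(x)=\frac{p_{m(j)}}{T_{m(j)}}\int_{x-\eta_j}^{x+\eta_j}\varphi_{m(j)}. \tag{12}$$

Call $u$ *free* if no earlier run covers it. For $j\in\mathcal J$ and $u\in[2^j,2^{j+1})$, let $\Omega_u$ be the event that $u$ is free and that a run of type $m(j)$ starts at $u$, with a cell meeting $[x-\eta_j,x+\eta_j]$. Given the earlier innovations, $\Omega_u$ has probability at least $q_j(x)\mathbf 1\{u\text{ is free}\}$.

By the ergodic theorem, the proportion of free times in $[2^j,2^{j+1})$ tends almost surely to a limit of at least $1/2$. By (12), the conditional probabilities have an infinite sum. Lévy's conditional Borel–Cantelli lemma shows that infinitely many $\Omega_u$ occur, almost surely.

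On $\Omega_u$, the new run is the oldest one throughout its duration. It produces $T_{m(j)}$ observations within $2\eta_j$ of $x$. It ends at a time $n\in[2^j,2^{j+2}]$, where $h_n\ge\eta_j/4$ and $nh_n\le4L_j$. By (2), for large $j$,
$$\hat f_n(x)\ge\frac{c_0T_{m(j)}}{nh_n}\ge\frac{c_0A_j}4.$$
This proves the claim.

In both cases below, $\mathcal J$ satisfies $\sum_{\mathcal J}\min(1,a_j)=\infty$, and we take
$$A_j=\min\Big\{\eta_j^{-1},\Big(1+\sum_{i\in\mathcal J,\,i\le j}\min(1,a_i)\Big)^{1/(1+\beta)}\Big\}.$$
Then $A_j\ge1$ is nondecreasing and tends to infinity. By the Abel–Dini theorem,
$$\sum_{j\in\mathcal J}A_j^{-1-\beta}\min(1,a_j)=\infty. \tag{13}$$

*Step 3: the case $s=1$.* Let $\mathcal J$ contain all large $j$. For $m\ge1$ take $T_m=2^m$, $\varphi_m=f$ and $p_m=c_12^{-m\beta}$. Then (11) holds for small $c_1$. Put $m(j)=\lceil\log_2(A_jL_j)\rceil$. For every $x>0$ and large $j$,
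$$2^jq_j(x)\ge c\,2^j\eta_j(A_jL_j)^{-1-\beta}=cA_j^{-1-\beta}a_j.$$
Thus (12) follows from (13).

*Step 4: the case $s<1$.* If $s=0$, let $E=\{x\}$, $\tau=1/2$ and $G_k=(x+2^{-k-1},x+2^{-k})$.

If $0<s<1$, let $\tau=2^{-1/s}<1/2$. Let $E\subset[1,2]$ be the Cantor set obtained by repeatedly keeping the two end subintervals of relative length $\tau$. Then $\mathcal H^s(E)>0$, see Mattila (1995, Chapter 4). Let $G_k$ be the union of the middle gaps removed from the $2^k$ intervals of length $\tau^k$.

In both cases the $G_k$ are disjoint. Since $f$ is continuous and positive,
$$F(G_k)\le C\tau^{k(1-s)},\qquad F\big(G_k\cap[x-\tau^k,x+\tau^k]\big)\ge c\tau^k\quad(x\in E). \tag{14}$$
Define $k(j)$ by $\tau^{k(j)}\le\eta_j<\tau^{k(j)-1}$.

We thin the indices twice. First consider the finitely many $j$ with a given value of $\lfloor\log_2L_j\rfloor$. On this group $a_j=2^{j(1-s)}L_j^{s-1-\beta}$ is comparable to an increasing geometric sequence. Its sum is at most $C$ times its last term, and we keep only that index.

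Next consider the remaining $j$ with a given value of $k(j)$. On this group $a_j=\eta_j^{s-1}L_j^{-\beta}$, where $\eta_j$ is constant up to a factor $\tau$ and the $L_j$ lie in distinct dyadic ranges. Its sum is at most $C$ times its first term, and we keep only that index. On the resulting set $\mathcal J$, both $\lfloor\log_2L_j\rfloor$ and $k(j)$ are injective, and $\sum_{\mathcal J}a_j=\infty$. Hence also $\sum_{\mathcal J}\min(1,a_j)=\infty$.

Use one type for each $j\in\mathcal J$, with
$$T_j=\lceil A_jL_j\rceil,\qquad\varphi_j=\frac{f\,\mathbf 1_{G_{k(j)}}}{F(G_{k(j)})},\qquad p_j=c_1\min\{T_j^{-\beta},F(G_{k(j)})\}.$$
The supports are disjoint, so $\sum_jp_j\varphi_j\le c_1f$. Along $\mathcal J$, the number $A_jL_j$ at least doubles every two steps, so $\sum_{T_j>k}p_j\le Cc_1k^{-\beta}$. Thus (11) holds for small $c_1$. Finally, for $x\in E$, (14) gives
$$2^jq_j(x)\ge c\,\frac{2^j\eta_j}{T_j}\min\{T_j^{-\beta}\eta_j^{s-1},1\}\ge cA_j^{-1-\beta}\min(a_j,1).$$
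Again (12) follows from (13). ■

### Proof of Theorem 2

Take $h_n=b_n$ and $s=0$. If the series converges, the calculation following (10), with $\nu$ the point mass at 0, shows that $\Psi_\varepsilon(0)<\infty$ for all $\varepsilon$. Lemma 3 then gives convergence.

If the series diverges, apply Steps 1, 2 and 4 above with $E=\{0\}$. They use only (2) and the positivity of $f$. ■

### Proof of Theorem 3

(i) Fix $\varepsilon$. Let $B$ be an interval of length $h$ in a fixed compact set, with $L=nh\ge1$. For large $n$, apply Lemma 2 with $R=\lfloor n^{\beta/(2+2\beta)}\rfloor$. Then $R\alpha(\ell)\le Cn^{-\beta/2}$. By continuity of $f$ and Condition 1,
$$EW\le CL/R,\qquad EW(W-1)\le CL^2/R^2.$$

If $L\le R^{1/2}$, take $z=1$. Since $(W-1)_+\le W(W-1)$, the first term of (7) is at most $CR^{-1/2}$. By (B), the third is at most $2e^{-cL}$.

If $L>R^{1/2}$, take $z=\lambda$. By the inequality $(W-\lambda)_+\le W^2/\lambda$ and Chebyshev's inequality, the first and third terms are each at most $R\,EW^2/\lambda^2\le C(L^{-1}+R^{-1})$.

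In both cases the second term is at most $Cn^{-\beta/2}$. Hence, for some $\kappa>0$,
$$w_n(B,\varepsilon L)\le C(e^{-cL}+n^{-\kappa}).$$

For each $j$, the sum $\Psi_\varepsilon(x)$ involves $O(j)$ lengths and a bounded number of intervals of each length. Its $j$th term is therefore at most $Cj\{\exp(-c\varepsilon2^j\eta_j)+2^{-\kappa j}\}$ for large $j$. This is summable because $2^j\eta_j/\log j\to\infty$. Lemma 3 completes the proof.

(ii) Let $n_j=j!$, and write $b=b_{n_j}$ and $h=h_{n_j}$. For $\varepsilon>0$, consider the independent events
$$\Omega_j=\Big\{n_j^{-1}\sum_{n_{j-1}<i\le n_j}K_{x,b}(X_i)\ge f(x)+c_0\varepsilon/2\Big\}.$$
Let $P^*$ denote sampling from the density $f^*=(f+\varepsilon\mathbf 1_{[x,x+h]})/(1+\varepsilon h)$. By (2), under $P^*$ the average in $\Omega_j$ has mean at least $f(x)+c_0\varepsilon-o(1)$ and variance $O(1/(n_jh))$. So $P^*(\Omega_j)\to1$.

Since $f(x)>0$, we have $\int f^{*2}/f\le1+C\varepsilon^2h$. By the Cauchy–Schwarz inequality, for large $j$,
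$$P^*(\Omega_j)^2\le P(\Omega_j)\exp(C\varepsilon^2n_jh)\le P(\Omega_j)\,j^{C'\varepsilon^2},$$
where $C'$ does not depend on $\varepsilon$. For small $\varepsilon$ it follows that $\sum_jP(\Omega_j)=\infty$, so infinitely many $\Omega_j$ occur almost surely. The observations omitted from $\Omega_j$ contribute nonnegative terms to $\hat f_{n_j}(x)$. ■

### Proofs of the corollaries

Corollary 1 follows from Theorem 1(i) for $s\in[0,1]$ with $s>s^*$, and from Theorem 1(ii) for $s=s^*$ when $s^*\ge0$.

For Corollary 2(i), a bandwidth satisfying (1) eventually exceeds $n^{-2}(\log n)^4$. For the latter bandwidth and $s=1$, the series (3) is $\sum n^{-1}(\log n)^{-2\beta}$, which converges. The second assertion of Theorem 1(i) applies.

For part (ii), take $h_n=n^{-1}(\log n)^3$. Then (3) diverges for every $s<1$. For each $i\ge1$, take the types of Step 4 with $s=i/(i+1)$ and multiply their weights by $2^{-i}$. The union of these families satisfies (11), and (12) still holds on each of the Cantor sets. The union of those sets has dimension one.

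For part (iii), take $h_n=n^{-1}(\log n)^2\log\log n$. Then (3) diverges for $s=1$ when $\beta\le1/2$, and Theorem 1(ii) applies. ■
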